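# Randomized derivative-free minimization with inexact evaluations: the critical cost exponent is $n/4$ in dimension $n\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the computation of a point with $\|\nabla F\|\le\varepsilon$, where $F$ has a fixed number $n$ of variables, is bounded below, and has a Lipschitz-continuous gradient. Only function values are available, and a value with error at most $\delta$ costs $\delta^{-\gamma}$. The unit of work is one evaluation with error of order $\varepsilon^2$. For $n\ge4$, we prove that randomized methods need, in the worst case, an amount of work that is at least a positive power of $1/\varepsilon$ if and only if $\gamma<n/4$. For $n/4<\gamma\le(n-1)/2$, the optimal amount of work is exactly of order $\log\log(1/\varepsilon)$.

**Key words:** Derivative-free, inexact evaluation, expensive function, lower bounds, randomized algorithms.

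**2010 Mathematics Subject Classification:** 65K05, 68Q17, 90C56, 90C60.

## 1 Introduction

When an objective function is computed by a simulation, a rough value may be far cheaper than an accurate one. One would then like to do nearly all of the minimization with rough values and to pay for only a handful of accurate ones. We ask how fast the price must fall with the error for this to be possible.

This kind of economy is the aim of the Inexact Restoration method of Birgin, Krejić, and Martínez [3]. Their Theorems 2.1 and 2.2 bound the number of inaccurate iterations by $O(\varepsilon_{\rm feas}^{-1})$ and, in the smooth case, the number of long steps by $O(\varepsilon_{\rm opt}^{-2})$. These bounds allow almost all of the long steps to be taken at the highest accuracy.

To find how much can be saved, we charge $\delta^{-\gamma}$ for a value with error $\delta$, as in [10]. Let $L$ be the Lipschitz constant of the gradient, $\Delta$ a bound on the initial optimality gap, and $N=L\Delta/\varepsilon^2$. Let $W(N)$ be the optimal worst-case cost of finding a point with $\|\nabla F\|\le\varepsilon$ by a randomized method, divided by the cost of one evaluation with error $\varepsilon^2/L$. A finite-difference gradient method gives $W(N)=O(N)$. We prove the following bounds for large $N$, up to factors that depend only on $n$ and $\gamma$.

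| Range | Lower bound | Upper bound |
|---|---|---|
| $0\le\gamma<n/4$, $n\ge4$ | $N^{(n-4\gamma)/(2n+8)}$ | $N^{\min\{1,\,n/4-\gamma\}}$ |
| $\gamma=n/4$, $n\ge2$ | $\log\log N$ | $(\log N)^{n+2}$ |
| $n/4<\gamma\le(n-1)/2$ | $\log\log N$ | $\log\log N$ |

The closest earlier work counts exact evaluations in fixed dimension. It begins with Vavasis [11] and includes the trapping methods of Bubeck and Mikulincer [4] and of Hollender and Zampetakis [7]. The latter use $O(N^{(n-1)/2})$ values. Recent developments, including randomized methods, are in [12, 13]. Counting evaluations corresponds to $\gamma=0$, and we claim no improvement in that case. Lower bounds on the count transfer poorly to our problem. If $q$ queries are necessary for functions whose normalized range is $O(N)$, one obtains a cost of order $qN^{-\gamma}$. Since $q=O(N)$, this is useless when $\gamma\ge1$. Cost bounds for global optimization of Lipschitz functions with variable accuracy are given in [9]. To our knowledge, the threshold $n/4$ and the $\log\log N$ upper bound are new.

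Our algorithm uses Aldous's idea of sampling before searching locally [2], the traps of [4, 7, 11], and a distance penalty in the spirit of Ekeland [6]. The exponent arises as follows. After normalization, a decrease $H$ is sought in a ball of radius about $H$. At accuracy proportional to $H$, this ball has $H^{n/2}$ distinguishable cells. Sampling reduces the number that must be inspected to its square root, $H^{n/4}$, and each inspection costs $H^{-\gamma}$.

The lower bounds hide the solution at the end of a random valley, as in [1, 2, 4]. The new difficulty is that a long valley is deep, and a deep valley can be followed with cheap evaluations. We therefore interrupt it with thin basins, which have too little volume to be found by sampling and too much surface to be searched for an exit.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and $B(x,r)$ a closed ball. The letter $c$ denotes positive constants that depend only on $n$ and $\gamma$ and may change from line to line.

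## 2 Main algorithm

Fix $n\ge2$ and $\gamma\ge0$. The problem is to find $x\in\mathbb R^n$ with $\|\nabla F(x)\|\le\varepsilon$ under the following assumptions.

**Assumption A1** *The function $F:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.*

**Assumption A2** *For $x\in\mathbb R^n$ and $\delta>0$, the query $(x,\delta)$ costs $\delta^{-\gamma}$ and returns $f(x,\delta)$, where $f$ is a fixed Borel function with $|f(x,\delta)-F(x)|\le\delta$.*

In the formulation of [3], this corresponds to $Y=(0,\infty)$ and $h(\delta)=\delta$.

A method knows $n,\gamma,L,\Delta,\varepsilon$. It chooses its queries and its output as measurable functions of a random seed and the previous answers. It *solves the problem with budget* $b$ if, for all such $F$ and $f$, it spends at most $b$ and succeeds with probability at least $2/3$. Let $W(N)$ be the infimum of these budgets when $L=\varepsilon=1$ and $\Delta=N$. Replacing $F$ by $(L/\varepsilon^2)F(\varepsilon\,\cdot/L)$ shows that, in general, the infimum is

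$$(L/\varepsilon^2)^\gamma\,W(L\Delta/\varepsilon^2).\tag{1}$$

In the rest of this section, $L=\varepsilon=1$.

Let $1=H_0<H_1<\dots<H_J$ with $H_J>N$, and let $a_1,\dots,a_J>0$ have sum at most $1/4$. Define $\psi(u)=\sqrt{1+\|u\|^2}-1$. Then $\psi(u)\ge\max\{0,\|u\|-1\}$, and both $\psi$ and $\nabla\psi$ are $1$-Lipschitz.

A triple $(\Phi,S,x)$ is *admissible at level $j$* if $\Phi=F+\sum_{i>j}a_i\psi(\cdot-z_i)$ for known points $z_i$, the set $S$ is closed and known, $x\in S$, and $\Phi>\Phi(x)$ on $\partial S$. Such a function $\Phi$ can be evaluated at the same price as $F$. It satisfies $\|\nabla\Phi-\nabla F\|\le1/4$ and

$$|\Phi(v)-\Phi(u)-\nabla\Phi(u)^T(v-u)|\le\|v-u\|^2.\tag{2}$$

The condition on $\partial S$ implies that

$$\text{a connected set that meets } S \text{ and on which } \Phi\le\Phi(x) \text{ is contained in } S.\tag{3}$$

We also need a selection rule. Suppose that a function $\Psi$ has been estimated with error $\delta$ at a point $u$ and on a finite set $Q$. To *improve $u$ over $Q$* is to take a point of $Q$ with the smallest estimate if this estimate is at least $2\delta$ below that of $u$, and to keep $u$ otherwise. The resulting point $u'$ satisfies

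$$\Psi(u')\le\Psi(u)\quad\text{and}\quad\Psi(u')\le\Psi(v)+4\delta\ \text{ for all } v\in Q.\tag{4}$$

The algorithm is recursive. The instruction **return** ends the current call, whereas **stop** ends the whole computation.

**Algorithm 2.1.** Let $(\Phi,S,x)$, admissible at level $j$, be given. If $j\ge1$, go to Step 1.

**Step 0.** *Gradient phase*

Repeat the following 32 times, and then **return** $x$. Compute by forward differences a vector $g$ with $\|g-\nabla\Phi(x)\|\le1/8$. If $\|g\|\le1/2$, **stop** with output $x$. Otherwise, set $x\leftarrow x-g/(8\|g\|)$.

**Step 1.** *Sampling phase*

Define
$$\Psi=\Phi+a_j\psi(\cdot-x),\quad R=1+\frac{H_j}{a_j},\quad\delta=\frac{H_{j-1}}{12},\quad m=\left\lceil(R/\sqrt\delta)^{n/2}\right\rceil.$$
Write $\widehat\Psi$ for the estimate of $\Psi$ with error $\delta$. Draw $m$ independent uniform points in $B(x,2R)$. Obtain $x_1$ by improving $x$ over those that belong to $S$.

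**Step 2.** *Descent phase*

Call the algorithm at level $j-1$ with $(\Psi,S,x_1)$. Let $x_2$ be the point returned.

**Step 3.** *Exploration phase*

Consider the grid $\mu\mathbb Z^n$, where $\mu=\sqrt{\delta/n}$, and its closed cubic cells. Call a grid point $v$ *low* if $v\in S$ and $\widehat\Psi(v)\le\widehat\Psi(x_2)+3\delta$. Call two grid points *adjacent* if each of their coordinates differs by at most $2\mu$.

Choose a low vertex of a cell containing $x_2$. Explore its connected component $Q$ in the graph of low points by breadth-first search. As soon as a low point $v$ with $\|v-x\|\ge R$ is met, **return** $v$.

**Step 4.** *Confinement phase*

Let $S'$ be the intersection of $S$ with the union of the cells that have a vertex in $Q$. Obtain $x_3$ by improving $x_2$ over $Q$. Call the algorithm at level $j-1$ with $(\Psi,S',x_3)$.

**Lemma 2.1** *Suppose that Assumptions A1 and A2 hold. Then, a call at level $j$ is well defined and finite. It either stops at a point with $\|\nabla F\|\le1$ or returns $x'\in S$ with $\Phi(x')\le\Phi(x)-H_j$. A call that reaches Step 4 does not return.*

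*Proof:* Let $j=0$. By (2), the vector $g$ can be obtained from $n+1$ evaluations whose error depends only on $n$. At a stop, $\|\nabla F\|\le1/2+1/8+1/4$. Otherwise, the derivative of $\Phi$ along $-g/\|g\|$ is at most $-3/8$. By (2), the step decreases $\Phi$ by at least $1/32$, and $\Phi$ does not exceed its initial value on the segment. By (3), the new point belongs to $S$.

Let $j\ge1$ and assume the result at level $j-1$. Since $\Psi\ge\Phi$ and $\Psi(x_1)\le\Psi(x)=\Phi(x)$, the triple at Step 2 is admissible. If that call returns, then

$$\Psi(x_2)\le\Psi(x_1)-12\delta.\tag{5}$$

Let $u\in S$ satisfy $\Psi(u)\le\Psi(x_2)$. Every cell containing $u$ has a vertex $v$ with $\nabla\Psi(u)^T(v-u)\le0$. By (2), applied to $\Psi$, we have $\Psi\le\Psi(u)+\delta$ on $[u,v]$. So, $v\in S$ by (3) and (5). Therefore,

$$\text{every cell containing } u \text{ has a low vertex } v \text{ with } \Psi(v)\le\Psi(u)+\delta.\tag{6}$$

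In particular, the search at Step 3 can start. It is finite because it only expands points of $B(x,R)$. Every low point satisfies

$$\Psi(v)\le\Psi(x_2)+5\delta\le\Psi(x_1)-7\delta.\tag{7}$$

Thus, a point returned at Step 3 satisfies $\Phi(v)\le\Phi(x)-a_j(R-1)=\Phi(x)-H_j$.

Suppose that Step 4 is reached. Then $x_2,x_3\in S'$. Let $u\in S'$ satisfy $\Psi(u)\le\Psi(x_2)$. Some cell containing $u$ has a vertex in $Q$. All the vertices given by (6) are equal or adjacent to that vertex, so they belong to $Q$. Hence, every cell containing $u$ has a vertex in $Q$. Since $u\notin\partial S$, the point $u$ is interior to $S'$.

It follows that $\Psi>\Psi(x_2)\ge\Psi(x_3)$ on $\partial S'$, so $(\Psi,S',x_3)$ is admissible. Moreover, (4) and (6) give $\Psi(u)\ge\Psi(x_3)-5\delta$. No point of $S'$ therefore achieves the decrease $H_{j-1}=12\delta$. By the inductive hypothesis, the call at Step 4 stops. □

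**Lemma 2.2** *Suppose that Assumptions A1 and A2 hold. Conditionally on all that precedes it, a call at level $j\ge1$ has expected cost at most*
$$c\,(H_j/a_j)^{n/2}H_{j-1}^{-n/4-\gamma},$$
*not counting its recursive calls.*

*Proof:* Let $\Lambda$ be the set of points of $S\cap B(x,2R)$ at which $\Psi$ is strictly smaller than at every sample in $S$. By symmetry, one additional uniform sample belongs to $\Lambda$ with probability at most $1/(m+1)$. So, $\mathbb E\operatorname{vol}\Lambda\le cR^n/m$.

For a low point $v\in B(x,R)$, consider the half-ball
$$\{u:\|u-v\|<\mu/2,\ \nabla\Psi(v)^T(u-v)\le0\}\subset B(x,2R).$$
By (2) and (7), $\Psi\le\Psi(x_1)-6\delta$ on this set. By (3) and (4), it is contained in $\Lambda$. These half-balls are disjoint, so $B(x,R)$ contains at most $c\mu^{-n}\operatorname{vol}\Lambda$ low points. The search makes at most $5^n$ evaluations for each of them.

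The expected number of evaluations is therefore at most $c(m+(R/\mu)^n/m)\le c(R/\sqrt\delta)^{n/2}$. Each costs $\delta^{-\gamma}$. □

**Theorem 2.1** *Suppose that Assumptions A1 and A2 hold with $L=1$ and $\Delta=N\ge16$. For suitable $H_j$ and $a_j$, the call at level $J$ with $(F,\mathbb R^n,0)$ always stops at a point with $\|\nabla F\|\le1$. Its expected cost is at most*
$$c\log\log N\ \text{ if }\gamma>\tfrac n4,\qquad c(\log N)^{n+2}\ \text{ if }\gamma=\tfrac n4,\qquad cN^{n/4-\gamma}\ \text{ if }\gamma<\tfrac n4.$$
*The same bounds hold for $W(N)$.*

*Proof:* The call cannot return because $H_J>N$. So, it stops at a solution.

At each level, at most one call fails to return. By Lemma 2.1, only such a call can make two recursive calls. Hence, there are at most $J-j+1$ calls at level $j$. By Lemma 2.2, the expected cost is at most

$$c(J+1)+c\sum_{j=1}^J(J-j+1)(H_j/a_j)^{n/2}H_{j-1}^{-n/4-\gamma}.\tag{8}$$

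In each case below, $J$ is the first index with $H_J>N$.

If $\gamma>n/4$, take $\kappa=(\gamma-n/4)/n$ and, for $j\ge1$, take $H_j=2^{(1+\kappa)^{j-1}}$ and $a_j=1/(8j^2)$. Then $J\le c\log\log N$ and $H_j\le2H_{j-1}^{1+\kappa}$. So, (8) is at most $cJ\sum_{j\ge1}j^nH_{j-1}^{-\kappa n/2}\le cJ$.

If $\gamma\le n/4$, take $H_j=2^j$ and $a_j=1/(8(J-j+1)^2)$. Then (8) is at most $c\sum_{j=0}^J(J-j+1)^{n+1}2^{j(n/4-\gamma)}$, which gives the other two bounds.

Finally, by Markov's inequality, a budget of three times the bound on the expected cost suffices with probability at least $2/3$. □

## 3 Functions with a hidden valley

We now describe the functions used in both lower bounds. Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$. Let $t(x)$ be the first coordinate of $x$ and $e$ the first coordinate vector. Define
$$\lambda=1/100,\qquad\mathcal C=\{(t,z):\|z\|\le\lambda t\}.$$

A *track* is a polygonal line $\Gamma:(-\infty,T]\to\mathbb R^n$, with $T\ge0$, parametrized by its first coordinate. We require that $\Gamma(s)=se$ for $s\le0$ and that its finitely many segments have directions in $\mathcal C$. The initial half-line counts as a segment. Note that $\Gamma$ is $1.01$-Lipschitz.

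A *basin* is a closed convex set $P$ with an apex $p=\Gamma(t_P)$, $t_P\ge0$, such that $p\in P\subset p+\mathcal C$. Let $\tau_P$ be the largest $s\le T$ with $\Gamma([t_P,s])\subset P$. A *landscape* consists of a track and finitely many basins, one of which is $\mathcal C$.

With each segment $\sigma$ and each basin $P$ we associate a *piece*,
$$V_\sigma(x)=-t(x)+\operatorname{dist}(x,\sigma)^2,\qquad U_P(x)=t(x)-2t_P+101+\operatorname{dist}(x,P)^2.$$
Thus, the floor of the track descends, while the floor of a basin rises away from its apex. Each piece is convex and has a $2$-Lipschitz gradient. If $\varphi$ is a piece, $\pi$ is the point of its set nearest to $x$, and $d=\|x-\pi\|$, then

$$\varphi(x)\ge-t(\pi)-d+d^2\quad\text{and}\quad\|\nabla\varphi(x)\|\le1+2d.\tag{9}$$

Let $G$ be the minimum of all the pieces. A piece is *active* at $x$ if it equals $G$ there. Suppose that $U_P$ is active at $x$, and put $d=\operatorname{dist}(x,\Gamma)$ and $d_P=\operatorname{dist}(x,P)$. Since $t(x)\ge t_P-d_P$,

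$$d^2\ge d_P^2+2(t(x)-t_P)+101\ge(d_P-1)^2+100.\tag{10}$$

In particular, $d\ge10$ and $d_P\le d+1$. The first inequality in (10) is an equality if some $V_\sigma$ is active too.

**Assumption A3** *If $\tau_P<T$ and $U_P$ is active at $x$, then no basin other than $P$ and $\mathcal C$ has its piece active at $x$. If some $V_\sigma$ is active at $x$ too, then the track has no corner $\Gamma(s)$ with $\tau_P<s\le t(x)+\operatorname{dist}(x,\Gamma)$.*

**Lemma 3.1** *Suppose that Assumption A3 holds and that $\|x-\Gamma(T)\|\ge1.02$. Then, every convex combination $g$ of the gradients of the pieces active at $x$ satisfies $\|g\|\ge1/12$.*

*Proof:* Put $t=t(x)$, $\bar t=\min\{t,T\}$, and $d=\operatorname{dist}(x,\Gamma)$. Let $y$ be a point of the track nearest to $x$. Optimality along the part of the track before $y$ gives $t(y)\le t+\lambda d$. Unless $y=\Gamma(T)$, optimality along the part after $y$ gives $t(y)\ge t-\lambda d$. So, $|t(y)-\bar t|\le\lambda d$, and

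$$\|y-\Gamma(\bar t)\|\le d/50,\qquad d\le\|x-\Gamma(\bar t)\|\le1.02d.\tag{11}$$

Suppose first that no $U_P$ is active. Then $g=-e+2(x-\bar y)$, where $\bar y$ is a convex combination of nearest points. If $d\ge1$, (11) gives $\|g\|\ge0.96$. If $d<1$, the hypothesis on $x$ and (11) force $t\le T$. The first coordinate of $g$ is then at most $-1+2\lambda$.

Suppose now that some $U_P$ is active, so that $d\ge10$. Let $s$ be the minimum of $t-d/10$ and the numbers $\tau_P$ for which $U_P$ is active. Put $o=\Gamma(s)$ and $\rho=t-s\ge d/10$. By (11), $\|x-o\|\le1.02d+1.01\rho\le12\rho$. We will prove that

$$\varphi(o)\le\varphi(x)-\rho\quad\text{for every active piece }\varphi.\tag{12}$$

By convexity, this gives $g^T(x-o)\ge\rho$, which proves the lemma.

*Pieces of basins.* Let $U_P$ be active. It suffices to prove that $\operatorname{dist}(o,P)\le d_P$. If $s\ge t_P$, then $o\in P$.

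If $s<t_P$, Assumption A3 excludes $s=\tau_{P'}$ for another active basin. So, $s=t-d/10$. Write $x-p=(-b,\zeta)$, where $p$ is the apex of $P$ and $b>-d/10$. Since $P\subset p+\mathcal C$, a supporting half-space of the cone gives $d_P\ge(\|\zeta\|+\lambda b)/1.01$. If $b\ge0$, then $d\le\|x-\Gamma(t)\|\le\|\zeta\|+\lambda b$. If $b<0$, then $d\le\|x-p\|\le\|\zeta\|+d/10$. In both cases, $d_P\ge0.8d$.

We claim that $b\le0.8d_P$. Otherwise, let $p+(\theta,\zeta')$ be the point of $P$ nearest to $x$. Then $\theta+b\le d_P$ and $\|\zeta-\zeta'\|\le0.6d_P$. Hence,
$$d\le\|\zeta\|+\lambda b\le0.6d_P+\lambda(\theta+b)\le0.61(d+1),$$
which contradicts $d\ge10$. Therefore, $\|o-p\|\le1.01(b+d/10)\le d_P$, as required.

*Pieces of segments.* Let $V_\sigma$ be active, and let $y$ be the point of $\sigma$ nearest to $x$. It is also a nearest point of the track. If $s=t-d/10$, then $\|o-y\|\le d/8$ by (11). So,
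$$V_\sigma(o)\le-t+d/10+d^2/64\le V_\sigma(x)-d/10.$$

Otherwise, $s=\tau_P<t-d/10$ for an active $U_P$. If $\tau_P=T$, then $y=\Gamma(T)=o$. If $\tau_P<T$, then $\tau_P<t(y)\le t+d$, and Assumption A3 gives $o\in\sigma$. In both cases,
$$V_\sigma(o)=-s\le s-2t_P\le U_P(x)-\rho=V_\sigma(x)-\rho.$$
This proves (12). □

The objective function is a sup-convolution of $G$, as in the regularization of Lasry and Lions [8]:

$$F(x)=\max_y\{G(y)-2\|x-y\|^2\}.\tag{13}$$

**Lemma 3.2** *The maximizer $y(x)$ in (13) is unique, and $F$ satisfies Assumption A1 with $L=12$ and $\Delta=T+1$. If $\bar d$ is the largest distance from $y(x)$ to the set of a piece active at $y(x)$, then*

$$\|x-y(x)\|\le1/4+\bar d/2\le1+\operatorname{dist}(y(x),\Gamma)/2.\tag{14}$$

*Under Assumption A3, $\|\nabla F(x)\|\le1/13$ implies $\|x-\Gamma(T)\|\le2$.*

*Proof:* The function $\chi=2\|\cdot\|^2-G$ is the maximum of finitely many differentiable $2$-strongly convex functions. We have $F(x)=\chi^*(4x)-2\|x\|^2$, where $\chi^*$ is the convex conjugate. Thus, $y(x)=\nabla\chi^*(4x)$ is unique and $2$-Lipschitz, and $\nabla F(x)=4(y(x)-x)$ is $12$-Lipschitz.

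Since $4x\in\partial\chi(y(x))$, the vector $\nabla F(x)$ is a convex combination of the gradients active at $y(x)$. So, (14) follows from (9) and (10), and the last assertion follows from Lemma 3.1.

Finally, every piece is at least $-T-1/4$, and $F\ge G$. Since $G(y)\le-t(y)+\|y\|^2$, we also have $F(0)\le1/4$. □

If a landscape is enlarged by extending its track and adding basins, the new functions $G'$ and $F'$ satisfy

$$0\le F(x)-F'(x)\le G(y(x))-G'(y(x)).\tag{15}$$

Here $y(x)$ depends only on the old landscape. The next two lemmas show where a new piece can make a difference. Define $r(\theta)=2+\sqrt{2\theta+101}$.

**Lemma 3.3** *Let the set of a piece $\varphi$ and a basin $P$ be contained in an affine subspace $\Pi$ parallel to $e$, possibly $\Pi=\mathbb R^n$. Given $y$, let $y'$ and $\pi$ be its projections onto $\Pi$ and onto the set of $\varphi$. Suppose that $\theta=t(\pi)-t_P\ge0$ and $B(\pi,r(\theta))\cap\Pi\subset P$. If $\varphi(y)\le U_P(y)$, then*
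$$\|y'-\pi\|<r(\theta)\quad\text{and}\quad U_P(y)-\varphi(y)\le2\theta+102.$$

*Proof:* The difference $U_P-\varphi$ has the same value at $y$ and $y'$. Put $d=\|y'-\pi\|$ and $r=r(\theta)$. By (9), this value is at most
$$2\theta+101+2d+\max\{d-r,0\}^2-d^2.$$
This expression equals $4-2r<0$ at $d=r$ and decreases for $d\ge r$. For $d<r$, it is at most $2\theta+102$. □

Define $\Omega(R)=\{(t,z):R\le t\le2R,\ \|z\|\le\lambda t/2\}$. A point with $\|z\|\le\lambda t/2$ is at distance at least $\lambda t/3$ from the complement of $\mathcal C$. Fix $\theta_0$ such that $r(\theta)\le\lambda\theta/3$ for all $\theta\ge\theta_0$.

**Lemma 3.4** *Let the track of a landscape end at $p$, and let $R\ge\theta_0$. Let $\Pi$ be an affine subspace through $p$, parallel to $e$, of dimension $m+1\ge2$. Suppose that a basin $P\subset\Pi$ with apex $p$ contains all points of $(p+\mathcal C)\cap\Pi$ with first coordinate at most $t(p)+3R$. Let $\sigma=[p,p+\omega]$, where $\omega$ is uniform in $\Omega(R)\cap(\Pi-p)$. Then, for all $y$ and $\delta>0$,*
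$$\Pr\{G(y)-V_\sigma(y)>\delta\}\le c\,\delta^{-m/2}.$$

*Proof:* We may assume that $\delta\ge\max\{2\theta_0^2,306\}$. Suppose that the event occurs. Let $\pi$ be the point of $\sigma$ nearest to $y$, and put $\theta=t(\pi)-t(p)$.

If $\theta<\theta_0$, then $\pi$ is not the far end of $\sigma$. In that case,
$$G(y)-V_\sigma(y)\le\|y-p\|^2-\|y-\pi\|^2=\|\pi-p\|^2\le2\theta_0^2,$$
which is impossible. So, $\theta\ge\theta_0$ and Lemma 3.3 applies. It gives $\theta\ge\delta/3$ and $\|y'-\pi\|<r(\theta)$.

Write $y'-p=(\theta',\zeta)$ and $\omega=t(\omega)(1,a)$. Then $\theta'\ge\theta/2$ and $\|\zeta-\theta'a\|\le2r(\theta)$. Hence, $\|a-\zeta/\theta'\|\le c/\sqrt\delta$. The vector $\zeta/\theta'$ does not depend on $\omega$, whereas $a$ is uniform in an $m$-dimensional ball of radius $\lambda/2$. This proves the bound. □

## 4 Lower bounds

### 4.1 Revealing one stage at a time

Consider a landscape that is enlarged in $K$ stages, using independent random variables $\omega_1,\dots,\omega_K$. Let $G_j$ and $F_j$ be its functions, and $p_j$ the end of its track, after stage $j$. Define $u_j=F_{j-1}-F_j\ge0$. Write $\Pr_j$ for the probability conditional on $\omega_1,\dots,\omega_{j-1}$.

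In the next lemma, $Z_j$ is the set of queries that are allowed to see stage $j$, and $E_j$ is the set of queries that are well placed to look for stage $j+1$. The proof compares runs on truncated instances, in the spirit of the progress arguments of [5].

**Lemma 4.1** *Suppose that the final landscape always satisfies Assumption A3 and $T\le4M$. Let $\beta\ge1$ and $0<\eta\le K^{-2}$. Let $E_0$ be the set of all queries. For $1\le j\le K$, let $Z_j$ and $E_j$ be sets of queries, measurably determined by $\omega_1,\dots,\omega_j$. Suppose that every query $q=(x,\delta)$ satisfies the following conditions.*

*(a) If $0\le k\le K$ and $q\notin Z_j$ for all $j>k$, then $F_k(x)-F_K(x)\le\delta$.*

*(b) $\Pr_j\{q\in E_j\}\le\eta\delta^{-\gamma}$ and $\Pr_j\{q\in Z_j\}\le\beta\delta^{-\gamma}$. If $q\notin E_{j-1}$, then $\Pr_j\{q\in Z_j\}\le\eta\delta^{-\gamma}$.*

*(c) $\Pr_K\{\|x-p_K\|\le2\}\le1/10$.*

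*Then, $W(N)\ge2028^{-\gamma}K/(40\beta)$ for all $N\ge2028(4M+1)$.*

*Proof:* Define $f_j(x,\delta)=F_k(x)$, where $k$ is the largest index in $\{1,\dots,j\}$ with $(x,\delta)\in Z_k$, and $k=0$ if there is none. By (a), the pair $F_K,f_K$ satisfies Assumption A2.

Take $L=12$ and $\varepsilon=1/13$, so that $L/\varepsilon^2=2028$. Consider a method with budget $b=K/(40\beta)$. By (1) and Lemma 3.2, it suffices to prove that, for each seed, its output is within distance $2$ of $p_K$ with probability at most $1/4$.

Let *run $j$* be the execution with answers $f_j$, interrupted if the budget would be exceeded. It depends only on $\omega_1,\dots,\omega_j$. Run $K$ is the true execution. Put $i_0=0$, and let $i_j$ be the index of the first query of run $j-1$ that belongs to $Z_j$, or $\infty$ if there is none. Runs $j-1$ and $j$ make the same queries up to and including the one of index $i_j$.

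Call stage $j$ *exceptional* if run $j-1$ makes a query in $E_j\cup(Z_j\setminus E_{j-1})$. By (b), this has probability at most $2\eta b$. So, some stage is exceptional with probability at most $2\eta bK\le1/20$.

Call stage $j$ *cheap* if $i_{j-1}<i_j<\infty$ and the queries of indices $i_{j-1}+1,\dots,i_j$ in run $j-1$ cost at most $1/(20\beta)$ in total. Given $\omega_1,\dots,\omega_{j-1}$, the consecutive queries after $i_{j-1}$ that fit within this cost are fixed. By (b), stage $j$ is cheap with probability at most $1/20$. So, at least $K/2$ stages are cheap with probability at most $1/10$.

Suppose that no stage is exceptional and that $i_j<\infty$, where $j\ge2$. Query $i_j$ of run $j-1$ then belongs to $E_{j-1}$. If $i_j\le i_{j-1}$, run $j-2$ would make the same query, and stage $j-1$ would be exceptional. Hence, $i_{j-1}<i_j$.

Consequently, if no stage is exceptional and $i_K<\infty$, then $i_1<\dots<i_K$, and the true execution agrees with run $j-1$ through query $i_j$. If, in addition, fewer than $K/2$ stages were cheap, its cost would exceed $b$. Therefore, $\Pr\{i_K<\infty\}\le3/20$.

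If $i_K=\infty$, the output is that of run $K-1$. By (c), the latter is within distance $2$ of $p_K$ with probability at most $1/10$. The two probabilities add up to at most $1/4$. □

### 4.2 Flat basins (the case $\gamma<n/4$)

**Theorem 4.1** *Suppose that $n\ge4$ and $0\le\gamma<n/4$. Then, for all $N$ large enough,*
$$W(N)\ge c\,N^{(n-4\gamma)/(2n+8)}.$$

*Proof:* Define $M$ by $N=2028(4M+1)$. For a small constant $c_1>0$ to be chosen below, put
$$K=\left\lfloor c_1M^{(n-4\gamma)/(2n+8)}\right\rfloor,\quad R=M/K,\quad w=4\sqrt M,\quad D=w(R/w)^{n/(2n-2)}.$$
Since $K=o(\sqrt M)$, we have $w=o(D)$ and $D=o(R)$. The choice of $D$ gives

$$\frac{D^{n-1}w}{R^n}=\left(\frac wD\right)^{n-1}=\left(\frac wR\right)^{n/2}=:\xi.\tag{16}$$

*Construction.* Besides $\mathcal C$, the basins are the $(n-1)$-dimensional sets
$$P_j=p_j+\{v\in\mathcal C:v_n=0,\ t(v)\le3D\}.$$
The initial track runs straight to $p_0=Re$, and the initial basins are $\mathcal C$ and $P_0$. At stage $j$, draw independently $\omega_j'$ uniformly in $\Omega(D)\cap\{v_n=0\}$ and $\omega_j''$ uniformly in $\Omega(R)\cap\{v_n\ge\lambda t(v)/4\}$. Put $\omega_j=(\omega_j',\omega_j'')$ and
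$$p_j'=p_{j-1}+\omega_j',\qquad p_j=p_j'+\omega_j''.$$
Add the segments $[p_{j-1},p_j']$ and $[p_j',p_j]$ and the basin $P_j$. Let $X_j$ be the union of these three sets, and put $X_0=P_0$. The track thus runs inside $P_{j-1}$ as far as $p_j'$ and leaves it transversally there.

*Localization.* For large $M$, we have $T\le4M$. From $p_0$ on, the track is at distance at least $\lambda R/3$ from the complement of $\mathcal C$. So, the closed $w$-neighborhood of each $X_j$ is contained in $\mathcal C\cap\{t\le5M\}$. Also, $r(5M)\le w$.

Apply Lemma 3.3 with the basin $\mathcal C$. If $\varphi$ is the piece of one of the sets that form $X_j$ and $\varphi(y)\le U_{\mathcal C}(y)$, then

$$y\text{ is within distance } w \text{ of that set, and }\ U_{\mathcal C}(y)-\varphi(y)\le11M.\tag{17}$$

The basins $P_j$ are at mutual distance at least $R-3D>2w$. So, at most one of their pieces is active at any point. If $U_{P_j}$ and some $V_\sigma$ are active at $x$, equality in (10) gives $\operatorname{dist}(x,\Gamma)\le2w$. For $j<K$, it follows that
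$$t(x)+\operatorname{dist}(x,\Gamma)\le t(p_j)+3D+3w<t(p_{j+1}).$$
Since $\tau_{P_j}=t(p_{j+1}')$, Assumption A3 holds.

Now fix $x$, and let $y$ be the maximizer in (13) for $G_{j-1}$. If $u_j(x)>0$, then (15) and (17) give $\operatorname{dist}(y,X_j)\le w$ and $u_j(x)\le11M$. In that case, $y\in\mathcal C$ and $G_{j-1}(y)\le5M+101$. By (9), the set of every piece of $G_{j-1}$ active at $y$ is within distance $w$ of $y$. So, $\|x-y\|\le w$ by (14).

Thus, $u_j$ vanishes at distance greater than $2w$ from $X_j$. On $X_j$, we have $t(p_{j-1})\le t\le t(p_j)+3D$. Hence, at most two of the numbers $u_j(x)$ are nonzero.

*Probabilities.* Define
$$Z_j=\{(x,\delta):u_j(x)>\delta/2\},\qquad E_j=\{(x,\delta):\operatorname{dist}(x,P_j)\le2w,\ \delta\le22M\}.$$
Condition (a) of Lemma 4.1 follows from the previous paragraph. The conditional density of $p_j$ is at most $cR^{-n}$. This gives (c) and, by (16), $\Pr_j\{q\in E_j\}\le c\xi$.

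Let $q=(x,\delta)$ and let $y$ be as above, so that $y$ does not depend on $\omega_j$. If $q\in Z_j$, then $\delta\le22M$, and one of the three new pieces is below $G_{j-1}(y)-\delta/2$ at $y$. We bound the conditional probability of each possibility.

1. For the piece of $P_j$, the point $y$ must be within distance $w$ of $P_j$. This has probability at most $cD^{n-1}w/R^n=c\xi$.

2. For the piece of $[p_j',p_j]$, the point $y$ must be within distance $w$ of this segment. Condition also on $\omega_j''$, whose angle with the hyperplane $\{v_n=0\}$ is bounded away from zero. Then $p_j'$ must belong to a fixed $(n-1)$-dimensional ball of radius $cw$. This has probability at most $c(w/D)^{n-1}=c\xi$.

3. For the piece of $[p_{j-1},p_j']$, Lemma 3.4 with $m=n-2$ gives the bound $\min\{1,c\delta^{-(n-2)/2}\}$. This is at most $c\delta^{-\gamma}$, because $\gamma<n/4\le(n-2)/2$. Moreover, this possibility requires $\operatorname{dist}(x,P_{j-1})\le2w$, so it occurs only if $q\in E_{j-1}$.

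Queries with $\delta>22M$ belong to neither $Z_j$ nor $E_j$ for $j\ge1$. So, the two bounds in (b) that involve $\eta$ hold with
$$\eta=cM^\gamma\xi\le cM^{\gamma-n/4}K^{n/2}.$$
If $c_1$ is small enough, then $\eta K^2\le1$, and the remaining bound in (b) holds with a constant $\beta$. The result follows from Lemma 4.1. □

### 4.3 Nested basins (the case $\gamma\le(n-1)/2$)

The next theorem shows that the first bound of Theorem 2.1 is optimal when $n/4<\gamma\le(n-1)/2$.

**Theorem 4.2** *Suppose that $n\ge2$ and $0\le\gamma\le(n-1)/2$. Then, $W(N)\ge c\log\log N$ for all $N$ large enough.*

*Proof:* Define $M$ as before. Put $R_1=M$ and $R_{j+1}=R_j^{1/4}$. Let $K$ be the last index with $R_K\ge\log M$. Then $K$ is of order $\log\log M$.

Start with $p_0=0$ and $P_0=\mathcal C$. At stage $j$, draw $\omega_j$ uniformly in $\Omega(R_j)$ and put $p_j=p_{j-1}+\omega_j$. Add the segment $[p_{j-1},p_j]$ and the basin
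$$P_j=p_j+\{v\in\mathcal C:t(v)\le\sqrt{R_j}\}.$$
For large $M$, we have $T\le4M$, and the whole track after $p_j$ is contained in $P_j$. So, $\tau_P=T$ for every basin, and Assumption A3 holds.

For $j\ge1$, the basin $P_j$ and all the sets added after stage $j$ are contained in $B(p_j,1.1\sqrt{R_j})$. Moreover, $r(3R_j)\le2.9\sqrt{R_j}$ and $B(p_j,4\sqrt{R_j})\subset P_{j-1}$. Apply Lemma 3.3 with the basin $P_{j-1}$. If $\varphi$ is the piece of one of these sets and $\varphi(y)\le U_{P_{j-1}}(y)$, then

$$\|y-p_j\|\le4\sqrt{R_j}\quad\text{and}\quad U_{P_{j-1}}(y)-\varphi(y)\le7R_j.\tag{18}$$

By (14) and (15), it follows that $F_j-F_K\le7R_j$ everywhere and that $F_j=F_K$ outside $B(p_j,7\sqrt{R_j})$. Define
$$E_j=\{(x,\delta):\|x-p_j\|\le7\sqrt{R_j},\ \delta\le14R_j\},\qquad Z_j=E_j\cup\{(x,\delta):u_j(x)>\delta/2\}.$$
Then

$$F_j(x)-F_K(x)\le\delta/2\quad\text{whenever }(x,\delta)\notin E_j.\tag{19}$$

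If $k<K$ and $q=(x,\delta)\notin Z_{k+1}$, then (19) gives $F_k(x)-F_K(x)\le\delta$. This is condition (a) of Lemma 4.1. The conditional density of $p_j$ is at most $cR_j^{-n}$, which gives (c). For $\delta\le14R_j$, it also gives
$$\Pr\nolimits_j\{q\in E_j\}\le cR_j^{-n/2}\le cR_j^{-1/2}\delta^{-\gamma}.$$
So, $\Pr_j\{q\in E_j\}\le\eta\delta^{-\gamma}$ for all $\delta$, with $\eta=c(\log M)^{-1/2}$. For large $M$, we have $\eta\le K^{-2}$.

If $q\notin E_{j-1}$, then $u_j(x)\le\delta/2$ by (19). In that case, $q\in Z_j$ only if $q\in E_j$.

It remains to bound $\Pr_j\{u_j(x)>\delta/2\}$. By (15), this event requires one of the two new pieces to be below $G_{j-1}(y)-\delta/2$ at a point $y$ that does not depend on $\omega_j$. For the segment, Lemma 3.4 with $m=n-1$ gives probability at most $\min\{1,c\delta^{-(n-1)/2}\}\le c\delta^{-\gamma}$. For the basin, (18) requires $\delta\le14R_j$ and $\|y-p_j\|\le4\sqrt{R_j}$, which again has probability at most $c\delta^{-\gamma}$.

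Thus, (b) holds with a constant $\beta$, and Lemma 4.1 completes the proof. □

**Remark.** Both lower bounds remain true if a query also returns a gradient estimate with error at most $\sqrt{L\delta}$. Forward differences produce such an estimate from $n+1$ values with error $\delta/(4n)$, which changes the cost by a constant factor.

## 5 Conclusions

For smooth unconstrained problems in a fixed dimension $n\ge4$, the economy sought in [3] has a sharp threshold. If $\gamma>n/4$, a randomized method solves the problem for the price of $O(\log\log(1/\varepsilon))$ accurate evaluations, and this order is optimal up to $\gamma=(n-1)/2$. If $\gamma<n/4$, every method must pay, in the worst case, the price of a number of accurate evaluations that is a power of $1/\varepsilon$, whatever rule it uses to adjust the accuracy.

Algorithm 2.1 serves to locate this threshold. Its constants grow rapidly with $n$ and, unlike the method of [3], it requires $L$, $\Delta$, and reliable error bounds. We have not determined the exact power when $\gamma<n/4$, the exact order when $\gamma=n/4$, the threshold for $n=2,3$, or the threshold for deterministic methods.
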